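# An exponential lower bound for the safeguarded block BNS limited-memory variable metric method

Claude

*Autonomous unpublished manuscript*

**Abstract:**
The block BNS method of Vlček and Lukšan stores $m$ pairs of difference vectors and accepts a block of them only if the pivots of a small matrix exceed $\varepsilon_D$ times its trace. Its convergence proof loses a factor $\varepsilon_D^{-m}$. We show that a loss exponential in $m$ belongs to the method itself. For $m\ge5$, $\varepsilon_D<m^{-C}$ and any prescribed number of iterations, we construct a smooth uniformly convex function with condition number at most $m^C$, and stepsizes satisfying the strong Wolfe conditions, for which the relative error in iteration $k$ is at least
$$m^{-C}\big(1-(m^C\varepsilon_D)^{\lfloor (m-1)/2\rfloor}\big)^k .$$
The constant $C$ depends only on the line search parameters and the symmetry tolerances, and $m^C\ln(1/\varepsilon_D)$ variables suffice. An upper bound shows that the exponent of $\varepsilon_D$ is optimal up to a constant factor.

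**Keywords:**
Unconstrained minimization, block BFGS update, limited-memory methods, pivot safeguard, worst-case complexity, lower bounds

## 1 Introduction

In this paper we bound from below the number of iterations which the block BNS method of Vlček and Lukšan [12] can need for the problem
$$\min f(x):\ x\in\mathcal R^N,$$
where $f$ is smooth and uniformly convex, with minimum value $f^*$.

The method is a line search method, $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, $d_k=-H_kg_k$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. Any stepsize $t_k>0$ satisfying the Wolfe conditions
$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k\tag{1.1}$$
is allowed, where $0<\varepsilon_1<1/2$, $\varepsilon_1<\varepsilon_2<1$. The strong Wolfe conditions require in addition $|g_{k+1}^Ts_k|\le\varepsilon_2|g_k^Ts_k|$.

The L-BFGS and BNS methods [8], [2] build $H_k$ from the last $m$ pairs $(s_j,y_j)$, one pair at a time. The block BNS method groups the pairs into blocks $(S,Y)$ and applies the update
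$$H_+=SM^{-1}S^T+P^T\bar HP,\qquad M=S^TY,\quad P=I-YM^{-1}S^T,\quad \bar H=\tfrac12(H+H^T).\tag{1.2}$$
This update goes back to Schnabel [10] and satisfies all the quasi-Newton conditions $H_+Y=S$. A block is accepted only if $M$ is nearly symmetric and the pivots of $A=\frac12(M+M^T)$ exceed $\varepsilon_D\mathrm{Tr}A$. With this safeguard, Theorem 6.1 in [12] gives global convergence for uniformly convex functions, through matrix estimates which contain the factor $\varepsilon_D^{-m}$.

Similar tests occur in the restart rule of Gay and Schnabel [5] and in the filter of Gao and Goldfarb [4]. Zhang, O'Donoghue and Boyd [13] use the rule of [5] for Anderson acceleration and also obtain matrix bounds exponential in the memory. It is known from Kahan's example [6] that moderate pivots can hide an exponentially small eigenvalue. This alone does not make a method slow, since the method generates its own steps and forgets a bad block after $m$ iterations. We know of no earlier result showing that the exponential factor can appear in the number of iterations.

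We show that it can. For $m\ge5$ and $\varepsilon_D<m^{-C}$, suitable strong Wolfe steps make the block BNS method spend, after an initial phase, of the order of
$$(m^C\varepsilon_D)^{-\lfloor(m-1)/2\rfloor}$$
iterations or more on each halving of the error, on functions with condition number at most $m^C$ (Theorem 5.1). For $\varepsilon_D\le m^{-2C}$ the worst-case cost of a halving on this class is therefore $\varepsilon_D^{-\Theta(m)}$, while for steepest descent it is polynomial in $m$. The result concerns Algorithm 5.1 of [12] in exact arithmetic, started with empty memory, with all its safeguards and with arbitrary values of its other parameters.

As in the examples of Dai [3] and Mascarenhas [9] for the BFGS method on nonconvex functions, we construct the iterates first and the function afterwards. The geometry is related to the counterexample of Liu, Wang, Wen, Yuan and Zhang [7] for the DFP method, where the iterates also move almost along a level set. Here a nearly singular block of Kahan's type gives the model a huge curvature in the direction of the minimizer. The main task is to make the method produce another such block before the old one leaves the memory.

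In Section 2 we recall the method and give an upper bound. In Section 3 we show how one nearly singular block is generated and accepted. These blocks are chained in Section 4. The objective function and the lower bound are obtained in Section 5.

We denote by $|\cdot|$ the Euclidean norm and by $\|\cdot\|$ the spectral norm.

## 2 The block BNS method

### 2.1 Description and basic properties

Let $m$ be the maximum number of stored pairs ($\hat m$ in [12]). We have $H_0=I$. For $k\ge1$, the last $\min(k,m)$ pairs are split into consecutive blocks. Matrix $H_k$ is obtained from $\zeta I$, $\zeta=b_{k-1}/|y_{k-1}|^2$, by updates (1.2), from the oldest block to the newest. The blocks are formed in the opposite order by the following rules (Procedures 5.2 and 5.3 in [12]), with positive tolerances $\delta_1,\dots,\delta_6$.

**(R1)** The candidate is the longest run of pairs, ending with the newest unused pair, in which all numbers $\Delta_{jl}=(s_j^Ty_l-s_l^Ty_j)^2/(b_jb_l)$ are at most $\delta$. Here $\delta=\delta_1$ for the newest block and $\delta=\delta_2$ otherwise.

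**(R2)** Gaussian elimination is applied to matrix $A$ of the candidate, starting from the last index. If a pivot is at most $\varepsilon_D\mathrm{Tr}A$, the corresponding pair and all older ones are removed from the candidate, at least one pair being kept.

**(R3)** If the newest block has at least four pairs and is almost symmetric, further tests may reduce it to its last pair. They may instead cause its last pair to be corrected by the preceding one and applied separately by the standard BFGS formula. Neither change is made if the last row of $M$ vanishes off the diagonal. Nor is it made if $b/\tilde b>50$, where $b$ is the last diagonal entry of $M$ and $\tilde b$ is the Schur complement in $M$ of the submatrix obtained by deleting the last row and column.

We denote $\bar B=\bar H^{-1}$. For $\bar H$ and $A$ positive definite, Corollary 2.1 in [12] gives
$$\bar B_+=\bar B-\bar BS(S^T\bar BS)^{-1}S^T\bar B+YA^{-1}Y^T,$$
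and hence
$$z^T\bar B_+z\le z^T\bar Bz+\max_{c\ne0}\frac{(z^TYc)^2}{c^TAc},\qquad z\in\mathcal R^N.\tag{2.1}$$
Two other properties follow directly from (1.2). Multiplying a pair by a positive number does not change the update. If $e$ is orthogonal to all vectors $s_j,y_j$ used to build $H$ from $\zeta I$, then $\bar He=\zeta e$.

### 2.2 An upper bound

**Assumption 2.1.** *Function $f$ is twice continuously differentiable and all eigenvalues of its Hessian matrices lie in $[\underline G,\overline G]$, $\underline G>0$. We denote $\kappa=\overline G/\underline G$.*

The following theorem is needed only for comparison. It rearranges the estimates of Section 6 in [12], using norms in place of traces.

**Theorem 2.1.** *There is an absolute constant $C_0$ such that under Assumption 2.1 every iteration of the block BNS method satisfies*
$$f_{k+1}-f^*\le\Big(1-\varepsilon_1(1-\varepsilon_2)\big(\varepsilon_D/(2\kappa)\big)^{C_0m}\Big)(f_k-f^*).$$

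**Proof.** We scale $f$ so that $\overline G=1$. Then $|y_j|^2\le b_j$, $|s_j|^2\le\kappa b_j$ and $1\le\zeta\le\kappa$. Consider a block of $\ell$ pairs, scaled so that $\mathrm{Tr}A=1$. We have $\|Y\|\le1$, $\|S\|^2\le\kappa$ and $\lambda_{\min}(A)\ge\det A\ge\varepsilon_D^\ell$. Thus $\|M^{-1}\|\le\varepsilon_D^{-\ell}$, and (1.2), (2.1) give
$$1+\|H_+\|\le4\kappa\varepsilon_D^{-2\ell}(1+\|H\|),\qquad\|\bar B_+\|\le\|\bar B\|+\varepsilon_D^{-\ell}.$$
The same bounds hold if the last pair of the block is omitted. The corrected pair $(\hat s,\hat y)$ in (R3) satisfies $|\hat s|^2\le\kappa|s|^2$, $|\hat y|^2\le\kappa|y|^2$ and $\hat s^T\hat y\ge\varepsilon_D^mb$, by (6.23)–(6.24) in [12], and at most one such pair is used in $H_k$. Therefore $\|H_k\|\,\|\bar B_k\|\le(2\kappa/\varepsilon_D)^{C_1m}$ with $C_1$ absolute.

The angle $\varphi_k$ between $d_k$ and $-g_k$ satisfies $\cos\varphi_k\ge1/(\|H_k\|\,\|\bar B_k\|)$. It remains to use the standard inequalities $f_k-f_{k+1}\ge\varepsilon_1(1-\varepsilon_2)|g_k|^2\cos^2\varphi_k$ and $|g_k|^2\ge2(f_k-f^*)/\kappa$. □

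## 3 Nearly singular blocks

In Sections 3 and 4 we prescribe vectors $g_k$ and stepsizes, and let the method compute the directions. A function with these gradients is found in Section 5.

### 3.1 Constants

Let $m\ge5$ and $n=\lfloor(m-1)/2\rfloor$, so that $n\ge2$ and $2n+1\le m\le2n+2$. We set
$$\omega=\min\Big\{\frac1{10},\ \frac12-\varepsilon_1,\ \frac{\varepsilon_2}2,\ \frac1{2\delta_1},\ \frac1{2\delta_2}\Big\},\qquad\rho=\sqrt{n/\omega},$$
and define positive numbers $\alpha,\bar b,\bar\mu,\bar\alpha$ by
$$\bar b=\frac{\omega^2\alpha}{1+\omega},\qquad\bar\mu=\omega\bar b,\qquad\bar\alpha=\omega^2\bar\mu,\qquad(n-1+\omega)\alpha+\bar\mu+\bar\alpha=1.\tag{3.1}$$

From now on, **$O(a)$ denotes a quantity of norm at most $m^ca$, where $c$ depends only on $\omega$.** We use an integer $L$ and a number $\sigma>0$. First $L$ and then $1/\sigma$ are chosen as sufficiently high powers of $m$, with exponents depending only on $\varepsilon_1,\varepsilon_2,\delta_1,\delta_2$. The exponents $c$ do not depend on these choices, so any term $O(L^3\sigma)$ is as small as we need. We assume $\varepsilon_D\le\sigma^8$ and set
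$$\beta=\frac{\sqrt{\varepsilon_D}}{\sigma^3}\le\sigma,\qquad\eta=\beta^{2n},\qquad R_*=\frac\sigma{\sqrt\eta}\ge\frac1\sigma,\qquad\gamma_j=\omega\beta^{\,n-1-j},\tag{3.2}$$
with $\gamma=(\gamma_0,\dots,\gamma_{n-1})^T$.

### 3.2 One cycle

We group the pairs into consecutive *cycles* of $n+1$ pairs, with local indices $0,\dots,n$. Pair $n+1$ is pair $0$ of the next cycle. The splitting is called *regular* if its blocks are the stored parts of the individual cycles and (R3) makes no change. We compute all matrices with the regular splitting, and verify afterwards that the method chooses it.

To allow a change of scale between cycles, the pair actually stored with index $0$ may be $\lambda(s_0,y_0)$, where $1\le\lambda\le2\sigma^{-2}$. This matters only in (R2).

Let $\check S=[s_0,\dots,s_{n-1}]$, $\check Y=[y_0,\dots,y_{n-1}]$, $\check M=\check S^T\check Y$. Given $s_0$, we will successively choose nonzero vectors $\hat g_1,\dots,\hat g_n$ and define the gradients so that
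$$\hat g_j\perp s_0,\dots,s_{j-1},\qquad g_j=\hat g_j\ \ (1\le j<n),\qquad g_n=\hat g_n-\check Y\gamma.\tag{3.3}$$
Since $y_{n-1}$ is a column of $\check Y$, the last relation means
$$(1+\omega)y_{n-1}=\hat g_n-\hat g_{n-1}-\sum_{j<n-1}\gamma_jy_j.\tag{3.4}$$
In step $j$ the newest block consists of pairs $0,\dots,j-1$. Let $\bar H_j$ and $P_j$ be the matrices $\bar H$ and $P$ in the update (1.2) with this block. For $1\le j\le n$ we denote
$$\mu_j=\hat g_j^T\bar H_j\hat g_j,\qquad u_j=-P_j^T\bar H_j\hat g_j/\mu_j,\qquad q=\mu_nu_n,$$
and use the stepsizes $t_j=\alpha/\mu_j$ for $j<n$ and $t_n=1$.

**Lemma 3.1.** *Let $b_0>0$. Then $s_j=\alpha u_j$ for $1\le j<n$, $s_n=\check S\gamma+q$, and*
$$y_l^Tu_j=0\ \ (0\le l<j\le n),\qquad\hat g_l^Tu_j=-1\ \ (1\le l\le j\le n).\tag{3.5}$$
*The diagonal of $\check M$ is $(b_0,\alpha,\dots,\alpha,\alpha/(1+\omega))$. Its only other nonzero entries are $s_j^Ty_{n-1}=-\gamma_jb_j/(1+\omega)$, $j<n-1$.*

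**Proof.** We proceed by induction on $j$. By (3.3) and (1.2), $P_j\hat g_j=\hat g_j$ and $-H_j\hat g_j=\mu_ju_j$. Together with $H_n\check Y=\check S$ this gives the steps, and $\hat g_j^Tu_j=-1$. From $P_jy_l=0$ we get $y_l^Tu_j=0$ for $l<j$. The differences $\hat g_j-\hat g_l$ are combinations of these $y_l$, which proves (3.5). The entries of $\check M$ follow from (3.3)–(3.5). In particular, every block used is triangular and nonsingular. □

**Assumption 3.1.** *We have $s_j,y_j=O(1)$ for $0\le j<n$, $\ 1/b_0=O(1)$, $\ u_n=O(1)$, $\ \hat g_n=O(R_*)$ and $\mu_n=\bar\mu+O(\sigma)$.*

Under this assumption $\check M$ differs from its diagonal by $O(\beta)$. Thus $\check A=\frac12(\check M+\check M^T)$ is positive definite, and $\check A^{-1},\check M^{-1}=O(1)$. We complete the cycle by
$$g_{n+1}=\hat g_n+w,\quad\text{i.e.}\quad y_n=\check Y\gamma+w,\qquad\text{where}\quad\check S^Tw=0,\quad q^Tw=\eta.\tag{3.6}$$
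For the block $(S,Y)$ formed by the whole cycle we then have
$$S=[\check S,q]\,T,\quad Y=[\check Y,w]\,T,\quad M=T^T\begin{bmatrix}\check M&0\\0&\eta\end{bmatrix}T,\qquad T=\begin{bmatrix}I&\gamma\\0&1\end{bmatrix}.\tag{3.7}$$
In particular, $b_n=\gamma^T\check M\gamma+\eta=\bar b+O(\sigma)$ does not depend on $w$. For $c=(c_0,\dots,c_n)^T$ we put $\tilde c_j=c_j+c_n\gamma_j$, $j<n$, and obtain
$$Yc=\check Y\tilde c+c_nw,\qquad c^TAc=\tilde c^T\check A\tilde c+\eta c_n^2.\tag{3.8}$$

The next lemma shows that $w$ can be placed close to any direction orthogonal to the steps, and that the following step can be controlled whatever the older blocks are.

**Lemma 3.2.** *Let Assumption 3.1 hold. Let $\nu'$, $e_*$ be orthonormal vectors orthogonal to $s_0,\dots,s_n$, and let $e_*$ also be orthogonal to all vectors of the older stored blocks. Then there is $w$ satisfying (3.6) and*
$$w=a\nu'+O(\sqrt\eta),\qquad1\le a=O(1),\tag{3.9}$$
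*such that the normalized next direction $u=d_{n+1}/|g_{n+1}^Td_{n+1}|$ satisfies $g_{n+1}^Tu=-1$ and, for some $\phi=O(\sqrt\eta)$,*
$$u=u_n+O(\sigma),\qquad\nu'^Tu=O(\sqrt\eta),\qquad\check Y^Tu=0,\qquad(w+\phi e_*)^Tu=0.\tag{3.10}$$

**Proof.** We prescribe the value $|y_n|=\Upsilon$, where $\Upsilon=|\check Y\gamma|+2$. This fixes $\zeta=b_n/\Upsilon^2$, and hence the matrix $\bar H$ built from the older blocks.

Let $\mathcal N$ be the orthogonal complement of $s_0,\dots,s_n$, and let $\xi$ maximize $\xi^T\bar H\xi$ among the unit vectors of $\mathcal N$. By the parallelogram law, for one choice of the sign the vector $v_0=\nu'+\sqrt\eta\,(2e_*\pm\xi)\in\mathcal N$ satisfies
$$v_0^T\bar Hv_0\ge\eta\,\xi^T\bar H\xi .$$
Moreover, $e_*^Tv_0\ge\sqrt\eta$. We set $w=av_0-(\eta/\mu_n)\hat g_n$. Then (3.6) holds by (3.3) and $q^T\hat g_n=-\mu_n$. Since $\eta\hat g_n=O(\sqrt\eta)$, we have $|y_n|<\Upsilon$ for $a=1$ and $|y_n|>\Upsilon$ for $a=3\Upsilon$. Some intermediate $a$ gives the prescribed value, and (3.9) holds.

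Denote $g=g_{n+1}$, $H=H_{n+1}$ and $v=(a\mu_n/\eta)v_0$. Then $g=v+(1-\mu_n/\eta)w$. From $Hw=q$, $Pw=0$ and $S^Tv=0$ we get
$$Hg=(1-\mu_n/\eta)\,q+P^T\bar Hv,\qquad g^THg=(\mu_n-\eta)^2/\eta+v^T\bar Hv.\tag{3.11}$$
Thus $g^Tu=-1$ and $\check Y^Tu=0$. For any unit vector $z\in\mathcal N$, the Schwarz inequality gives
$$|z^Tu|\le\frac{|z^T\bar Hv|}{v^T\bar Hv}\le\Big(\frac{\xi^T\bar H\xi}{v^T\bar Hv}\Big)^{1/2}\le\frac{\sqrt\eta}{a\mu_n}=O(\sqrt\eta).$$
This applies to $z=\nu'$, and it shows that $u=\check Sc+c'q+O(\sqrt\eta)$ for some $c$, $c'$. Multiplication by $\check Y^T$ yields $c=O(\sqrt\eta)$. Since $g=O(R_*)$, multiplication by $g^T$ then yields $-1=c'(\eta-\mu_n)+O(\sigma)$. Hence $u=u_n+O(\sigma)$.

Finally, (3.11) gives $w^THg=\eta-\mu_n$ and $e_*^THg=\zeta e_*^Tv\ge\zeta a\mu_n/\sqrt\eta$. We take $\phi=(\mu_n-\eta)/e_*^THg$. □

**Lemma 3.3.** *In the situation of Lemma 3.2, let $s_{n+1}=(\bar\alpha+O(\sigma))\,u$. Let $g_{n+2}$ be orthogonal to $s_{n+1}$ and differ from a multiple of $\nu'$ by $O(\sigma)$. Then*

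*(a) every run of pairs of the cycle passes the tests in (R1) and (R2), and (R3) makes no change to a run starting with pair $0$,*

*(b) $\Delta_{n,n+1}>\max(\delta_1,\delta_2)$,*

*(c) $s_j^Ty_l\ge-O(\sigma)$, $b_j>0$ and $1/b_j=O(1)$ for $0\le j,l\le n+1$.*

**Proof.** (a) By (3.7), $M-M^T=O(\beta)$, so the test in (R1) is passed.

In a run ending with index $l$, the pivot with index $j$ is the minimum of $c^TAc$ over vectors supported on $j,\dots,l$ with $c_j=1$. For $l<n$ such vectors have $|\tilde c|\ge1$, and for $j=l=n$ they have $|\tilde c|\ge\omega$. For $j<l=n$, the definition of $\gamma$ gives
$$\beta\tilde c_j-\tilde c_{j-1}=\beta\quad(j\ge1),\qquad\beta\tilde c_0-\omega\sqrt\eta\,c_n=\beta\quad(j=0).$$
In all cases $|\tilde c|^2+\eta c_n^2\ge\beta^2/2$, so by (3.8) every pivot is at least $\beta^2/O(1)$. The factor $\lambda$ does not decrease any pivot, and with this factor the trace is $O(\sigma^{-4})$. Thus the threshold in (R2) is $O(\varepsilon_D\sigma^{-4})=O(\sigma^2\beta^2)$, and the test is passed.

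As to (R3), for $l<n$ the last row vanishes off the diagonal by Lemma 3.1. For $l=n$ we have $b/\tilde b=b_n/\eta>50$ by (3.7).

(b), (c) Relations (3.3), (3.6) and (3.10) give
$$s_{n+1}^Ty_j=O(\sigma)\ \ (j\le n),\qquad s_j^Ty_{n+1}=O(\sigma)\ \ (j<n),$$
$$s_n^Ty_{n+1}=\bar\mu+O(\sigma),\qquad b_{n+1}=\bar\alpha+O(\sigma).$$
Hence $\Delta_{n,n+1}=\bar\mu^2/(\bar b\bar\alpha)+O(\sigma)=1/\omega+O(\sigma)$, which proves (b). The remaining entries in (c) are given by (3.7), where $T$ has nonnegative entries. □

If Lemma 3.3 applies to every cycle, then by (a) and (b) the method chooses the regular splitting in every iteration.

## 4 Construction of the iterations

*Stage* $i$ consists of the pairs with local indices $1,\dots,n+1$ in cycle $i$, and of the points $x_1,\dots,x_{n+1}$ with their gradients. Stage $0$ also contains the starting point and the first pair.

Each stage has a unit $h_i$, by which its points, gradients and pairs are divided. Thus pair $0$ of cycle $i\ge1$ is measured in the unit $h_{i-1}$, and $\lambda=h_{i-1}/h_i$. We take $h_0=1$. With each stage $i\ge1$ we associate a vector $W_i\neq0$, close to its first point, and set
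$$\nu_i=\frac{W_i}{|W_i|},\qquad h_i=\max\Big\{\sigma\Big(|W_i|-\frac\sigma2\Big),\ \frac{|W_i|}{R_*}\Big\},\qquad R_i=\frac{|W_i|}{h_i}.\tag{4.1}$$
So $h_i$ is an increasing function of $|W_i|$ with Lipschitz constant $\sigma$. We always have $1/\sigma\le R_i\le R_*$, and $R_i=R_*$ when $|W_i|\le\sigma/2$. Cycle $i-1$ is completed by Lemma 3.2 with $\nu'=\nu_i$.

### 4.1 The initial stage

Let $\bar e_0,\dots,\bar e_n,\nu_1$ be orthonormal. We take
$$g_0=-\bar e_0,\qquad s_0=\bar\alpha\bar e_0,\qquad\hat g_j=-\bar e_j\ \ (1\le j<n),\qquad\hat g_n=-\theta\bar e_n,$$
where $\theta>0$ is defined by $\theta^2/(1+\theta^2)=\omega^3/(1+\omega)^2$. Here $\bar H_j$ is a multiple of $I$, so $u_j$ lies in the span of $\bar e_0,\dots,\bar e_j$ and (3.3) holds. From (3.5) we get $u_j=\bar e_0+\dots+\bar e_j$ for $j<n$ and $u_n=u_{n-1}+\bar e_n/\theta$. By (3.4),
$$\mu_n=\frac{\theta^2b_{n-1}}{|y_{n-1}|^2}=\frac{\alpha(1+\omega)\theta^2}{1+\theta^2}+O(\sigma)=\bar\mu+O(\sigma).$$
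Thus Assumption 3.1 holds. We apply Lemma 3.2 and set $s_{n+1}=\bar\alpha u$. We choose the starting point so that this step ends at $W_1=\sigma\nu_1$. Note that $\sigma^2/2\le h_1\le\sigma^2$.

### 4.2 The subsequent stages

Let $i\ge1$, $\nu=\nu_i$, $R=R_i$. We suppose that the earlier cycles satisfy Assumption 3.1 and that
$$x_1=R\nu+r,\quad|r|\le\tfrac12,\quad r^Ts_0=0,\quad r^T\nu=O(\sqrt\eta),\quad\nu-\nu_{i-1}=O(1/R)\ \text{ if }i\ge2.\tag{4.2}$$
We also suppose that, in the unit $h_{i-1}$,
$$s_0=O(1),\qquad W_i-g_0=O(1),\qquad-g_0^Ts_0=\bar\alpha+O(\sigma).\tag{4.3}$$
For $i=1$ this is true with $r=0$.

The exponents hidden in $O(\cdot)$ will not grow with $i$. Indeed, remainders $O(\sigma)$ from earlier stages enter the construction only through the fact that they are smaller than $\bar\alpha/10$. The same is true of all such remainders whenever a bound $O(1)$, $O(\beta)$, $O(\sqrt\eta)$ or $O(1/R)$ is derived.

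We choose orthonormal vectors $e_1,\dots,e_n$ which are orthogonal to $x_1$ and $\nu$, and to all points, gradients and vectors $e_l$ of the preceding $2L$ stages. We also require
$$|e_n^T(x-x_1)|\le\sigma|x-x_1|\quad\text{for all points $x$ of the preceding $\lfloor R_*^2\rfloor$ stages},\tag{4.4}$$
both points being taken in the same unit. A random unit vector in a subspace of dimension $N'$ violates one such inequality with probability at most $2\exp(-N'\sigma^2/2)$, see Lemma 2.2 in [1]. There are at most $mR_*^2\le m\varepsilon_D^{-n}$ inequalities and $O(L)$ orthogonality conditions. Hence the choice, and also the choice of $e_*$ in Lemma 3.2, is possible whenever
$$N\ge N_0,\qquad N_0=O\big(L+\sigma^{-2}\ln(1/\varepsilon_D)\big).\tag{4.5}$$

For $1\le j\le n$, matrix $\bar H_j$ is built from $\zeta I$ by at most two blocks, because $2n+1\le m\le2n+2$. The older one, if present, is a final part of cycle $i-2$ which does not contain its pair $0$. The newer one is the whole cycle $i-1$. For the moment we treat $\zeta$ as a free parameter.

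**Lemma 4.1.** *Let $\zeta,1/\zeta=O(1)$, $\bar B=\bar H_j^{-1}$, $E=\bar B-\bar Bs_0s_0^T\bar B/s_0^T\bar Bs_0$, $\Lambda=\nu^TE\nu$ and $\tilde\nu=E\nu/\Lambda$. Then*
$$Es_0=0,\qquad Ee_l=e_l/\zeta\ \ (1\le l\le n),\qquad1/\Lambda=O(\eta),\qquad\tilde\nu=\nu+O(\sigma/R).$$

**Proof.** The first relation is obvious. The second holds because $e_l$ is orthogonal to $s_0$ and to all vectors in the two blocks.

Let $\tilde w=w+\phi e_*$ be the vector in (3.10) for cycle $i-1$. Then $\tilde w^Ts_0=0$, and $\tilde w^T\nu\ge1/2$ by (3.9). For the block of that cycle, $S^T\tilde w=S^Tw$ and $P\tilde w=\phi e_*$. Thus (1.2) gives $\tilde w^T\bar H_j\tilde w=\eta+\zeta\phi^2=O(\eta)$. The third relation now follows from the Schwarz inequality
$$\Lambda=\min_t\,(\nu-ts_0)^T\bar B(\nu-ts_0)\ge(\tilde w^T\nu)^2/\tilde w^T\bar H_j\tilde w .$$

Let $z\perp\nu$ be a unit vector. We estimate $z^T\bar Bz$ by (2.1) and (3.8). For cycle $i-1$ we have $z^Tw=O(\sqrt\eta)$, so this block contributes $O(1)$. For cycle $i-2$ we have $z^Tw=O(1/R)$ by (3.9) and (4.2). Only vectors with $c_0=0$ occur there, and they satisfy $|c_n|\le|\tilde c|/\gamma_0$. Therefore $z^TEz\le z^T\bar Bz=O(1+(R\gamma_0)^{-2})$, and
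$$|z^T\tilde\nu|\le\Big(\frac{z^TEz}{\Lambda}\Big)^{1/2}=O\Big(\sqrt\eta+\frac{\sqrt\eta}{R\gamma_0}\Big)=O\Big(\frac\sigma R\Big)$$
by $\sqrt\eta\le\sigma/R$ and $\sqrt\eta/\gamma_0=\beta/\omega$. Since $\nu^T\tilde\nu=1$, the last relation follows. □

We put $e_0=0$ and
$$p_j=e_n+\frac1\rho\sum_{l=j}^{n-1}e_l,\qquad\bar u_j=p_j-\frac\nu R,\qquad1\le j\le n.$$
Let $\psi_j=0$ for $j<n$, and define $\psi_n>0$ by
$$\psi_n^2+\rho^2|e_{n-1}-e_{n-2}|^2=\rho^2(1+\omega)^2/\omega^3.\tag{4.6}$$
By (3.1) we can write
$$\alpha(p_1+\dots+p_{n-1})+\omega\alpha p_{n-1}+\bar\mu e_n=(1-\bar\alpha)e_n+\bar r,\tag{4.7}$$
where $\bar r$ is a combination of $e_1,\dots,e_{n-1}$ with coefficients in $[0,1/\rho]$. Thus $|\bar r|^2\le\omega$.

**Lemma 4.2.** *Stage $i$ and vector $W'=W_{i+1}/h_i$ can be constructed so that (3.3) and Assumption 3.1 hold, (4.2)–(4.3) hold for stage $i+1$, and*
$$\hat g_j=(R+\psi_j)\nu+\rho e_{j-1}+O(\sigma),\qquad u_j=p_j+O(\sigma),\qquad1\le j\le n,\tag{4.8}$$
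$$s_{n+1}=\bar\alpha e_n+O(\sigma),\qquad W'=x_1+e_n+O(\sigma),\qquad x_{n+2}=W'+\bar r+O(\sigma),\tag{4.9}$$
$$|x_1|^2-|x_{n+2}|^2=1-|\bar r|^2+O(\sigma),\qquad\frac1{4R}\le R-|W'|\le\frac1R.\tag{4.10}$$

**Proof.** (i) Let $\mathcal U_j$ be the span of $s_0,\bar u_1,\dots,\bar u_j$. We construct $\hat g_j$ for $j=1,\dots,n$, assuming that $s_0,\dots,s_{j-1}$ span $\mathcal U_{j-1}$. With the notation of Lemma 4.1, we set
$$\chi=\frac{R^2}{\zeta\Lambda}=O(\sigma^2),\qquad\rho_j=\rho(1+\chi|p_j|^2),\qquad z_j=\zeta(\chi\bar u_j-\rho_je_{j-1}).$$
Then $z_j\in\mathcal U_j$, because $e_{j-1}=\rho(\bar u_{j-1}-\bar u_j)$ for $j\ge2$. We define
$$\hat g_j=-(1+\psi_j/R)\,Ez_j=(1+\psi_j/R)\,(R\tilde\nu+\rho_je_{j-1}-\chi p_j).$$
This vector is orthogonal to $s_0$. Since $\tilde\nu\perp e_1,\dots,e_n$, for $1\le l<j$ we have
$$(R\tilde\nu+\rho_je_{j-1}-\chi p_j)^T\bar u_l=-1+\rho_j/\rho-\chi|p_j|^2=0.$$
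Thus (3.3) holds, and Lemma 4.1 gives the first part of (4.8).

We must still satisfy $\zeta=b_{j-1}/|y_{j-1}|^2$, where $y_{j-1}$ depends continuously on $\zeta$ through $\hat g_j$, while $b_{j-1}$ does not depend on $\zeta$. As long as the remainders in (4.8) are smaller than $\bar\alpha/10$, we have $b_{j-1}/|s_{j-1}|\le|y_{j-1}|=O(1)$; for $j=1$ we use (4.3) here. So $b_{j-1}/|y_{j-1}|^2$ lies in a fixed interval $[1/Z,Z]$, $Z=O(1)$. For $\sigma$ small, the remainders are that small for all $\zeta\in[1/Z,Z]$. The map $\zeta\mapsto b_{j-1}/|y_{j-1}|^2$ therefore has a fixed point in this interval, and we use it.

(ii) Vector $\bar H_jEz_j$ differs from $z_j$ by a multiple of $s_0$, so $u_j\in\mathcal U_j$. By (3.5), the linear forms given by $y_0,\hat g_1,\dots,\hat g_j$ take the values $0,-1,\dots,-1$ at $u_j$. At $\bar u_j$ they take the same values up to $O(\sigma)$, because $g_0\perp e_l$, $y_0=O(1)$ and $1/R\le\sigma$.

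The matrix of these forms in the basis $s_0,\bar u_1,\dots,\bar u_j$ is $\mathrm{diag}[b_0,-J]+O(\sigma)$, where $J$ is the upper triangular matrix of ones. Its inverse is $O(1)$. This gives the second part of (4.8) and shows that $s_0,\dots,s_j$ span $\mathcal U_j$. For $j=n$, relations (3.4) and (4.6) yield
$$\mu_n=(1+\psi_n/R)^2z_n^TEz_n=\zeta\rho^2+O(\sigma)=\frac{b_{n-1}\rho^2}{|y_{n-1}|^2}+O(\sigma)=\bar\mu+O(\sigma).$$
Thus Assumption 3.1 holds.

(iii) Let $W'$ be the orthogonal projection of $x_1$ onto $\mathcal U_n^\perp$. The basis $s_0/|s_0|,e_1,\dots,e_{n-1},\bar u_n$ of $\mathcal U_n$ is orthonormal up to $O(\sigma)$. By (4.2) and (3.10),
$$x_1^Ts_0=R\nu^Ts_0=O(\sigma),\qquad x_1^Te_l=0,\qquad x_1^T\bar u_n=-1+O(\sigma).$$
Hence $W'=x_1+e_n+O(\sigma)$, and by Pythagoras' theorem
$$|W'|^2=|x_1|^2-1+O(\sigma)=R^2+|r|^2-1+O(\sigma).\tag{4.11}$$
This proves the second part of (4.10). In view of (4.1), it also gives
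$$1-\sigma^2\le h_{i+1}/h_i\le1.\tag{4.12}$$

We apply Lemma 3.2 with $\nu'=W'/|W'|$ and obtain $u=e_n+O(\sigma)$. By Lemma 3.1, (4.7) and (4.8),
$$x_{n+1}-W'=-\bar\alpha e_n+\bar r+O(\sigma).$$
We choose the step along $u$ so that $r'=x_{n+2}-W'$ is orthogonal to $u$. Then $s_{n+1}=(\bar\alpha+O(\sigma))u$, and (4.9) follows. Since $x_{n+1}-W'\in\mathcal U_n$, we have $\nu'^Tr'=\nu'^Ts_{n+1}=O(\sqrt\eta)$. Thus $|x_{n+2}|^2=|W'|^2+|\bar r|^2+O(\sigma)$, and (4.11) gives the first part of (4.10).

Finally, $|\bar r|\le\sqrt\omega<1/3$, $\ W'-R\nu=O(1)$ and $W'-g_{n+1}=O(1)$. With (4.12), these facts give (4.2)–(4.3) for stage $i+1$. □

We have obtained infinite sequences of points and gradients. By (4.8), the first gradient of stage $i+1$ is $W_{i+1}+O(\sigma h_{i+1})$, and it is orthogonal to the preceding step. Thus Lemma 3.3 applies to every cycle, and the sequences are generated by the block BNS method with its own splitting.

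## 5 The lower bound

We now return to the original scale and number the iterations by the global indices $k,l$. For triples $(x_k,g_k,f_k)$ we denote
$$D_{lk}=f_l-f_k-g_k^T(x_l-x_k).$$

**Lemma 5.1.** *Let $0<c\le1/2$, and let finitely many triples satisfy*
$$D_{lk}\ge c\,\big(|x_l-x_k|^2+|g_l-g_k|^2\big)\quad\text{for all }k,l.\tag{5.1}$$
*Then there is $f\in C^\infty(\mathcal R^N)$ with $f(x_k)=f_k$, $\nabla f(x_k)=g_k$, satisfying Assumption 2.1 with $\kappa\le4/c^2$.*

**Proof.** By Theorem 4 in [11], a $c$-strongly convex interpolating function with $(1/c)$-Lipschitz gradient exists if and only if, for all $k,l$,
$$D_{lk}\ge\frac{c|g_l-g_k|^2+c|x_l-x_k|^2-2c^2(g_l-g_k)^T(x_l-x_k)}{2(1-c^2)}.$$
This follows from (5.1). Mollification gives smooth functions with Hessian eigenvalues in $[c,1/c]$, whose values and gradients at the points $x_k$ tend to the prescribed ones. We remove the remaining errors by adding affine functions multiplied by fixed cutoff functions with disjoint supports. The Hessian of the correction tends uniformly to zero, so eventually all eigenvalues lie in $[c/2,2/c]$. □

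At the first point of every stage $i\ge1$ we set $f_k=\frac12|x_k|^2$. The other values are defined by
$$f_{k+1}-f_k=g_{k+1}^Ts_k-\vartheta_kb_k.\tag{5.2}$$
Here $\vartheta_k=1/2$ in stage $0$. In each later stage $\vartheta_k$ is the constant determined by the values at its two ends.

**Lemma 5.2.** *We have $|\vartheta_k-1/2|\le\omega$, and all steps satisfy the strong Wolfe conditions. In every stage $i\ge1$,*
$$x_k=W_i+O(h_i),\qquad g_k=x_k+O(h_i),\qquad f_k=\tfrac12|x_k|^2+O(h_i^2).\tag{5.3}$$

**Proof.** We use the local indices and unit of a stage. The numbers $g_{j+1}^Ts_j$ vanish, except for
$$g_n^Ts_{n-1}=-\omega b_{n-1},\qquad g_{n+1}^Ts_n=\eta-\mu_n=-\omega b_n+O(\sigma).$$
Hence $0\le-g_{j+1}^Ts_j\le2\omega b_j\le\varepsilon_2|g_j^Ts_j|$.

For $i\ge1$, let $\Sigma=\sum b_j$ and $\Theta=-\sum g_{j+1}^Ts_j$, with $j=1,\dots,n+1$. Up to terms $O(\sigma)$,
$$\Sigma=(n-2)\alpha+\frac{(1+\omega^2)\alpha}{1+\omega}+\bar\alpha,\qquad\Theta=\frac{\omega\alpha}{1+\omega}+\bar\mu.$$
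Thus $\Sigma+2\Theta=1+\bar\mu+O(\sigma)$ by (3.1), and $\Sigma\ge3/4$. From (5.2) and (4.10) we have $\Theta+\vartheta\Sigma=\frac12(1-|\bar r|^2)+O(\sigma)$, so
$$\vartheta=\frac12-\frac{\bar\mu+|\bar r|^2}{2\Sigma}+O(\sigma).$$
Since $\bar\mu+|\bar r|^2\le\omega^3+\omega$, we get $|\vartheta-1/2|\le\omega$. Therefore in every stage
$$f_{j+1}-f_j=\vartheta g_j^Ts_j+(1-\vartheta)g_{j+1}^Ts_j\le\varepsilon_1g_j^Ts_j.$$

The first two relations in (5.3) follow from (4.2), (4.8) and $s_j,y_j=O(1)$. They give $x_j^Ts_j=g_j^Ts_j+O(1)=O(1)$. So both $f$ and $\frac12|x|^2$ change by $O(1)$ in each step, which proves the third relation. □

**Lemma 5.3.** *Let $x_k$ belong to stage $i\ge1$ and $x_l$ to stage $i'>i+L$. Then $|x_l-x_k|\ge\frac12\sqrt L\,h_i$.*

**Proof.** If $|W_i|-|W_{i'}|\ge Lh_i$, the assertion follows from (5.3). Otherwise, by (4.1), the units of stages $i,\dots,i'$ lie in $[(1-L\sigma)h_i,h_i]$. By (4.10), each of these stages decreases $|W|$ by at least $h_i/(8R_*)$. Thus $i'-i\le8LR_*\le R_*^2$.

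Suppose that $|x_l-x_k|<\frac12\sqrt L\,h_i$. Take any of the stages $i'-L,\dots,i'-1$, with first point $\tilde x$ and with vector $e=e_n$. By (4.8), (4.9) and the orthogonality of the vectors $e_j$ of nearby stages,
$$e^T(x_l-\tilde x)=(1+O(L\sigma))h_i.$$
By (4.4), $|e^T(x_k-\tilde x)|\le\sigma|x_k-\tilde x|=O(L\sigma)h_i$. Hence $x_l-x_k$ has a component at least $h_i/2$ along each of $L$ orthonormal vectors, which is a contradiction. □

**Lemma 5.4.** *The constructed triples, together with the triple $(0,0,0)$, satisfy (5.1) with $1/c=O(L^2)$.*

**Proof.** For $k<l$, summation of (5.2) gives
$$D_{lk}=\sum_{k\le j<l}(1-\vartheta_j)b_j+\sum_{k\le j'<j<l}s_j^Ty_{j'},\qquad D_{kl}=\sum_{k\le j<l}\vartheta_jb_j+\sum_{k\le j<j'<l}s_j^Ty_{j'}.\tag{5.4}$$

(i) Let the points belong to stages $i,i'$ with $1\le i\le i'\le i+L$. We work in the unit $h_i$. By (4.12), the other units involved differ from it by factors $1+O(L\sigma)$. We claim that all products in (5.4) are at least $-O(L\sigma)$.

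Within one stage this is Lemma 3.3(c). For different stages we use (4.8), (4.9) and (3.9). Up to $O(L\sigma)$, every step is a nonnegative combination of the vectors $e_j$ of its own stage. With the same accuracy, every vector $y$ is a combination of $\nu_i$ and the vectors $e_j$ of its own stage, except that the last one also contains $r$:
$$y_{n+1}=W'-\hat g_n-w+O(\sigma)=r+e_n-\rho e_{n-1}-\psi_n\nu-a\nu'+O(\sigma).$$
Here $r$ is zero or, up to $O(\sigma)$, the vector $\bar r$ of the preceding stage, whose coefficients are nonnegative. All the vectors $e_j$ involved are orthonormal, and they are orthogonal to $\nu_i$ up to $O(L\sigma)$. This proves the claim.

By Lemmas 3.3(c) and 5.2, both expressions in (5.4) are at least $1/O(1)-O(L^3\sigma)$, and hence at least $1/O(1)$. Since $x_l-x_k$ and $g_l-g_k$ are $O(L)$, we get (5.1).

(ii) Let $i\ge1$ and $i'>i+L$. By (5.3), both $D_{lk}$ and $D_{kl}$ equal
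$$\tfrac12|x_l-x_k|^2+O\big(h_i|x_l-x_k|+h_i^2\big),$$
and $g_l-g_k=x_l-x_k+O(h_i)$. By Lemma 5.3 and the choice of $L$, we obtain $D_{lk},D_{kl}\ge\frac14|x_l-x_k|^2$ and $|g_l-g_k|\le2|x_l-x_k|$. The same argument applies when the second triple is $(0,0,0)$, because $|x_k|\ge h_i/(2\sigma)$.

(iii) For two distinct points taken from stage $0$ and the first point of stage $1$, relation (5.4) and Lemma 3.3(c) give $D_{lk},D_{kl}\ge1/O(1)$, and all the data are $O(1)$. Every triple of the stages $i\ge1$ is $O(\sigma)$. Replacing the first triple of stage $1$ by any later triple, or by $(0,0,0)$, therefore changes $D_{lk}$ and $D_{kl}$ only by $O(\sigma)$. □

**Theorem 5.1.** *Let $0<\varepsilon_1<1/2$, $\varepsilon_1<\varepsilon_2<1$ and $\delta_1,\dots,\delta_6>0$. There is a constant $C$, depending only on $\varepsilon_1,\varepsilon_2,\delta_1,\delta_2$, with the following property. Let*
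$$m\ge5,\qquad0<\varepsilon_D<m^{-C},\qquad N\ge m^C\ln(1/\varepsilon_D),\qquad K\ge1.$$
*Then there are a function $f\in C^\infty(\mathcal R^N)$ satisfying Assumption 2.1 with $\kappa\le m^C$, a starting point, and stepsizes satisfying the strong Wolfe conditions, for which the block BNS method (Algorithm 5.1 in [12]) gives*
$$f_k-f^*\ge m^{-C}\Big(1-(m^C\varepsilon_D)^{\lfloor(m-1)/2\rfloor}\Big)^k(f_0-f^*),\qquad0\le k\le K.$$

**Proof.** We take $C$ so large that $m^C\ge\sigma^{-8}$ and (4.5) holds. We apply Lemmas 5.4 and 5.1 to the triples with $k\le K$ and to $(0,0,0)$. The resulting function has $\kappa=O(L^4)$ and $f^*=0$. By Section 4 and Lemma 5.2, the method generates $x_0,\dots,x_K$ on this function, with strong Wolfe steps.

By (4.10), $|W_{i+1}|\ge(1-R_i^{-2})|W_i|$. Here always $R_i\ge1/\sigma$, and $R_i=R_*$ as soon as $|W_i|\le\sigma/2$. Since $|W_1|=\sigma$, we get
$$|W_i|\ge(\sigma/3)(1-R_*^{-2})^{i-1},\qquad i\ge1.$$
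The constructed values decrease, and $x_k$ precedes the first point of stage $k+1$, where the value is at least $\frac14|W_{k+1}|^2$. Thus
$$f_k\ge\frac{\sigma^2}{36}\,(1-2R_*^{-2})^k,\qquad2R_*^{-2}=2\sigma^{-2}(\sigma^{-6}\varepsilon_D)^n\le(\sigma^{-8}\varepsilon_D)^n,$$
by (3.2) and $n\ge2$. Finally, $f_0=O(1)$, and $L$ and $1/\sigma$ are fixed powers of $m$. The assertion follows after increasing $C$. □

**Corollary 5.1.** *Let $m\ge5$, $\varepsilon_D\le m^{-2C}$ and $0<\epsilon\le m^{-2C}$. Consider all dimensions, all functions satisfying Assumption 2.1 with $\kappa\le m^C$, all starting points and all stepsizes satisfying (1.1). The worst-case number of iterations needed to reach $f_k-f^*\le\epsilon(f_0-f^*)$ is*
$$\varepsilon_D^{-\Theta(m)}\ln(1/\epsilon),$$
*where the constants in $\Theta$ depend only on $\varepsilon_1,\varepsilon_2,\delta_1,\delta_2$.*

**Proof.** The upper bound follows from Theorem 2.1. For the lower bound, let $\tau=(m^C\varepsilon_D)^n\le\varepsilon_D^{n/2}$ and take $K$ large in Theorem 5.1. The required accuracy implies $(1-\tau)^k\le m^C\epsilon\le\sqrt\epsilon$, so $k\ge\ln(1/\epsilon)/(4\tau)$. □

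## 6 Conclusions

We have shown that the global convergence theorem for the block BNS method cannot be strengthened to an iteration bound which is polynomial in $m$, $\kappa$, $N$, $1/\varepsilon_D$ and $\ln(1/\epsilon)$ and valid for all Wolfe stepsizes. For fixed $m\ge5$ and bounded condition number, the worst-case cost grows at least like $\varepsilon_D^{-\lfloor(m-1)/2\rfloor}$ as $\varepsilon_D\to0$. For the original BNS method all blocks have one pair, and the proof of Theorem 2.1 gives a bound independent of $\varepsilon_D$ on the same functions.

The example uses the gap between the pivots and the smallest eigenvalue of $A$. Its blocks would be rejected by testing positive definiteness of $A-\varepsilon_D(\mathrm{Tr}A)I$, which also needs only one factorization. Whether this change leads to a polynomial bound is not decided here.

The stepsizes in the example are chosen by us, and we make no claim for a particular line search routine or for exact line search. We have not computed $C$, so no numerical statement is made for the values $m=5$, $\varepsilon_D=10^{-6}$ used in the experiments in [12]. The best coefficient of $m$ in the exponent and the case $m\le4$ remain open.
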